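# A Nearest-Point Proof of the Optimal Transmit Strategy for MISO Channels with Joint Sum and Per-antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a fixed, perfectly known multiple-input single-output (MISO) Gaussian channel with nonzero coefficients under joint sum and per-antenna power constraints. Cao, Oechtering, Schaefer and Skoglund showed that an antenna whose limit is exceeded by the sum-power-only solution must transmit at that limit, and that the other antennas solve a smaller problem of the same kind. We give a short, self-contained proof of this theorem for arbitrary per-antenna limits and any positive sum power. The proof compares a square-root factor of a feasible covariance matrix with a scaled maximum ratio beamformer. One identity then yields the rank, phases, powers and uniqueness of the optimum together. The only other ingredients are the nearest point of a Euclidean ball and the intermediate value theorem.**

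***Index Terms*—Sum power constraint, per-antenna power constraint, MISO, beamforming, Euclidean projection.**

## I. Introduction

A multi-antenna transmitter is usually limited both in its total power and in the power of each amplifier. For a fixed MISO channel, each limit alone has a simple answer. Under a sum power constraint, maximum ratio transmission is optimal [1]. Under per-antenna constraints, every antenna uses its full power and the phases are matched to the channel [2].

The joint problem was solved for two antennas in [3]. For any number of antennas, Cao *et al.* [4, Theorem 1] proved a reduction theorem: one solves the problem with the sum constraint only, fixes every antenna that exceeds its limit at that limit, and repeats with the remaining antennas and power. In [5], Loyka derived a closed-form solution from the Karush-Kuhn-Tucker (KKT) conditions. In [6, Theorem 3], Taricco treated channel matrices of rank one and wrote the optimal powers as a multiple of the channel gains, clipped at the per-antenna limits. Per-group constraints were added in [7]. In resource allocation, the corresponding recursion is the variable-fixing method of Bitran and Hax [8].

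The purpose of this paper is a simpler proof of the theorem of [4]. Neither that theorem nor the clipped formula is new. Earlier work also supplies the following ideas. In trust-region theory, it is known that projecting a multiple of a vector onto a convex set maximizes the inner product with that vector among the points of the set with no larger norm [9, Ch. 12]. This is a form of Everett's sufficiency argument [10]. Projections of the channel vector describe beamformers under per-antenna constraints alone in [11], and a factored covariance matrix is used for numerical optimization in [7].

Our contribution is to apply the nearest-point argument directly to a square-root factor of an arbitrary feasible covariance matrix, with a rank-one target adapted to that factor. The per-antenna constraints then become one ball for each row. Optimality of beamforming, phase matching and power allocation no longer need separate arguments, and no KKT conditions, derivatives or ordering of the antennas are used.

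Section II gives the model. Section III states the results and compares the proof with earlier ones. Sections IV and V contain the recursive algorithm and an example, and Section VI concludes. The complete proof is in Appendices A and B.

### Notation

Vectors and matrices are written in bold. The conjugate transpose is $(\cdot)^H$, the Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf Q\succcurlyeq0$ means that $\mathbf Q$ is Hermitian positive semi-definite. As in [4], the superscripts $(1)$ and $(3)$ mark optimal quantities under the sum constraint and the joint constraints, respectively.

## II. System Model and Power Constraints

### A. System Model

Let $\mathcal I\subseteq\{1,\dots,N_t\}$ be the nonempty set of antennas in use. Initially it contains all $N_t$ antennas, and it shrinks during the recursion. Vectors, matrices and sums are indexed by $\mathcal I$ unless stated otherwise. The received signal is

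$$y=\mathbf h^H\mathbf x+z,$$

where $z$ is complex Gaussian noise of variance $\sigma^2>0$ and the fixed vector $\mathbf h$ is known at both ends. As in [4], we assume $h_i\ne0$ for all $i$. Writing the channel as $\mathbf x^T\mathbf h$ instead only conjugates $\mathbf h$ and affects none of the optimal powers. A Gaussian input with covariance $\mathbf Q$ has rate

$$R=\log\left(1+\mathbf h^H\mathbf Q\mathbf h/\sigma^2\right),$$

and the power of antenna $i$ is $P_i=Q_{ii}$.

### B. Power Constraints

Fix a sum power $P_{tot}>0$ and per-antenna limits $\hat P_i\ge0$. The feasible sets for the sum, per-antenna and joint constraints are

$$\mathcal S_1=\{\mathbf Q\succcurlyeq0:\operatorname{tr}\mathbf Q\le P_{tot}\},\qquad
\mathcal S_2=\{\mathbf Q\succcurlyeq0:Q_{ii}\le\hat P_i\ \ \forall i\},\qquad
\mathcal S_3=\mathcal S_1\cap\mathcal S_2 .$$

Every $\mathbf Q\in\mathcal S_3$ has trace at most

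$$\bar P:=\min\Big\{P_{tot},\ \sum_i\hat P_i\Big\}.$$

No relation between $P_{tot}$ and the $\hat P_i$ is assumed.

## III. Problem Formulations and Solutions

Since the rate is strictly increasing in $\mathbf h^H\mathbf Q\mathbf h$, we define Optimization Problem $k$ (OP$k$), for $k=1,2,3$, as

$$\text{maximize}\quad\mathbf h^H\mathbf Q\mathbf h\qquad\text{subject to}\quad\mathbf Q\in\mathcal S_k .$$

### A. Review of Known Results

OP1 is solved by the beamformer $t_1\mathbf h$ [1], with powers

$$P_i^{(1)}=t_1^2|h_i|^2,\qquad t_1:=\sqrt{P_{tot}}/\|\mathbf h\|. \tag{1}$$

OP2 is solved by the beamformer with entries $\sqrt{\hat P_i}\,h_i/|h_i|$ [2]. Both facts are special cases of Proposition 1 below, whose proof uses neither. For OP1, take every $\hat P_i=P_{tot}$ and $t=t_1$. For OP2, take $P_{tot}\ge\sum_i\hat P_i$ and $t$ large.

### B. Maximum Transmission Rate with Joint Sum and Per-antenna Power Constraints

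*1) Properties of the Optimal Transmit Strategy:* For a level $t>0$, let $\mathbf q(t)$ be the vector $t\mathbf h$ clipped at the per-antenna limits:

$$q_i(t):=\min\Big\{t|h_i|,\sqrt{\hat P_i}\Big\}\frac{h_i}{|h_i|}. \tag{2}$$

**Proposition 1.** *Let $h_i\neq0$ and $\hat P_i\ge0$ for all $i\in\mathcal I$, and let $P_{tot}>0$. If $t>0$ satisfies*

$$\sum_{i\in\mathcal I}\min\{t^2|h_i|^2,\hat P_i\}=\min\Big\{P_{tot},\ \sum_{i\in\mathcal I}\hat P_i\Big\}, \tag{3}$$

*that is, $\|\mathbf q(t)\|^2=\bar P$, then $\mathbf q(t)\mathbf q(t)^H$ is the unique solution of OP3.*

*Proof:* See Appendix A. The clipped vector has the largest admissible power and is as close to $t\mathbf h$ as the per-antenna limits allow. Expanding the squared distance shows that no other strategy can match its gain. ∎

*2) Optimal Power Allocation for OP3:* We now state the theorem of [4], together with uniqueness.

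**Theorem 1** ([4, Theorem 1])**.** *Let $h_i\neq0$ and $\hat P_i\ge0$ for all $i\in\mathcal I$, and let $P_{tot}>0$. Put*

$$\mathcal P_V:=\{i\in\mathcal I:P_i^{(1)}>\hat P_i\},\qquad
\mathcal P_V^c:=\mathcal I\setminus\mathcal P_V,\qquad
P'_{tot}:=P_{tot}-\sum_{i\in\mathcal P_V}\hat P_i .$$

*Then OP3 has a unique solution, and its powers $P_i^{(3)}$ have the following properties.*

*(a) If $\mathcal P_V=\emptyset$, then $P_i^{(3)}=P_i^{(1)}$ for all $i\in\mathcal I$.*

*(b) Otherwise, $P_i^{(3)}=\hat P_i$ for all $i\in\mathcal P_V$. If any antennas remain, let $\mathbf h'=[h_i]_{i\in\mathcal P_V^c}$. The reduced problem*

$$\max_{\mathbf q'\in\mathbb Q'}|\mathbf h'^H\mathbf q'|^2,\qquad
\mathbb Q':=\big\{\mathbf q':\|\mathbf q'\|^2\le P'_{tot},\ |q_i'|^2\le\hat P_i\ \ \forall i\in\mathcal P_V^c\big\}, \tag{4}$$

*has a maximizer, unique up to a common phase, and it satisfies $|q_i'|^2=P_i^{(3)}$ for all $i\in\mathcal P_V^c$. These are also the optimal powers of OP3 for the antennas $\mathcal P_V^c$ with sum power $P'_{tot}$.*

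*Proof:* See Appendix B. Clipping cannot add power, so (3) has a solution $t\ge t_1$. Antennas clipped at level $t_1$ therefore stay clipped, and deleting them from (3) leaves the same equation for the reduced problem. ∎

*3) Comparison with Earlier Proofs:* The table shows where each part of the solution comes from.

| Part | Cao *et al.* [4] | Loyka [5, Appendix] | This paper |
|---|---|---|---|
| Rank one | Matrix KKT conditions (Prop. 2) | Matrix KKT conditions and a rank count | Identity (5) |
| Full power | Monotonicity (Prop. 3) | Complementary slackness | Identity (5) |
| Phases | Lemma 1 | Stationarity | Identity (5) |
| Antennas at their limits | Nested feasible sets (Lemma 2) | Sorting, two lemmas and a proposition | $t\ge t_1$ |
| Final step | Lemma 3 and a chain of equivalent problems | Verification of dual feasibility | Subtraction in (3) |

The proof in [5] is written for equal limits, and unequal limits are stated to follow similarly. The general analysis in [6] also starts from the matrix KKT conditions. We have not compared our proof line by line with the MISO proofs in [6] and [7].

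Another possible route first reduces OP3 to a scalar allocation problem through $|Q_{ik}|^2\le Q_{ii}Q_{kk}$. That route must then solve the scalar problem, for example by [8], and needs a further argument to determine the off-diagonal entries of an optimum. Identity (5) replaces all three steps.

## IV. Algorithm for Optimal Transmit Strategy

Theorem 1 justifies the following recursion, which is that of [4, Algorithm 1].

1. Compute $P_i^{(1)}$ from (1) and the set $\mathcal P_V$ for the current $\mathcal I$ and $P_{tot}$.
2. If $\mathcal P_V=\emptyset$, assign $P_i^{(3)}=P_i^{(1)}$ on $\mathcal I$ and go to step 4.
3. Assign $P_i^{(3)}=\hat P_i$ on $\mathcal P_V$, and replace $(\mathcal I,P_{tot})$ by $(\mathcal P_V^c,P'_{tot})$. Return to step 1 if any antennas remain.
4. Output the beamformer with entries $\sqrt{P_i^{(3)}}\,h_i/|h_i|$.

Each execution of step 3 removes at least one antenna, so the recursion terminates. The assigned powers are optimal by Theorem 1 and induction, and the phases are optimal by Proposition 1.

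## V. Numerical Example

Let $\mathbf h=[3,2,1]^T$, $(\hat P_1,\hat P_2,\hat P_3)=(1,9,9)$ and $P_{tot}=14$. OP1 gives the powers $(9,4,1)$, so antenna 1 is fixed at power $1$. The remaining power $13$ is split as $(10.4,\,2.6)$, so antenna 2 is fixed at $9$, which leaves $4$ for antenna 3.

Proposition 1 gives the same answer directly. Equation (3) holds with $t=2>t_1=1$, and $\mathbf q(2)=[1,3,2]^T$ has powers $(1,9,4)$. The optimal value of OP3 is $11^2$.

## VI. Conclusions

For a fixed MISO channel with nonzero coefficients, the reduction theorem of Cao *et al.* follows from two observations. A clipped maximum ratio beamformer of full admissible power is the unique optimum, by one comparison of distances. Its level can be chosen at least as large as the level under the sum constraint alone, and the same level solves the reduced problem.

## Appendix

### A. Proof of Proposition 1

Write $\mathbf q=\mathbf q(t)$. By (2) and (3), $\mathbf q\mathbf q^H\in\mathcal S_3$, and $\mathbf h^H\mathbf q$ is real and nonnegative.

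Take any $\mathbf Q\in\mathcal S_3$ and put $\gamma=\sqrt{\mathbf h^H\mathbf Q\mathbf h}$. Factor $\mathbf Q=\mathbf A\mathbf A^H$. Since $\|\mathbf A^H\mathbf h\|=\gamma$, there is a unit vector $\mathbf u$ with $\mathbf h^H\mathbf A=\gamma\mathbf u^H$. Expanding the squares gives

$$\begin{aligned}
\|\mathbf A-t\mathbf h\mathbf u^H\|_F^2&=\operatorname{tr}\mathbf Q-2t\gamma+t^2\|\mathbf h\|^2,\\
\|\mathbf q-t\mathbf h\|^2&=\bar P-2t\,\mathbf h^H\mathbf q+t^2\|\mathbf h\|^2 .
\end{aligned}$$

Subtracting, we obtain

$$2t\,(\mathbf h^H\mathbf q-\gamma)=\big[\bar P-\operatorname{tr}\mathbf Q\big]+\big[\|\mathbf A-t\mathbf h\mathbf u^H\|_F^2-\|\mathbf q-t\mathbf h\|^2\big]. \tag{5}$$

The first bracket is nonnegative because $\mathbf Q\in\mathcal S_3$.

For the second bracket, row $i$ of $\mathbf A$ has norm $\sqrt{Q_{ii}}$, so it lies in the ball of radius $\sqrt{\hat P_i}$ about the origin. The unique point of this ball nearest to $th_i\mathbf u^H$ is $th_i\mathbf u^H$ itself if that lies in the ball, and its radial rescaling to the boundary otherwise. In both cases the nearest point is $q_i\mathbf u^H$, at distance $|q_i-th_i|$. Summing the squared distances over the rows shows that the second bracket is nonnegative and vanishes only if $\mathbf A=\mathbf q\mathbf u^H$.

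Hence $\gamma\le\mathbf h^H\mathbf q$, and equality forces $\mathbf Q=\mathbf A\mathbf A^H=\mathbf q\mathbf q^H$. ∎

### B. Proof of Theorem 1

The left side of (3) is continuous in $t$. By (1), its value at $t_1$ is $\sum_i\min\{P_i^{(1)},\hat P_i\}\le\bar P$. For large $t$, its value is $\sum_i\hat P_i\ge\bar P$. Thus (3) has a solution $t\ge t_1$. By Proposition 1, OP3 has a unique solution, with powers

$$P_i^{(3)}=\min\{t^2|h_i|^2,\hat P_i\}. \tag{6}$$

(a) If $\mathcal P_V=\emptyset$, then $\sum_i\hat P_i\ge\sum_iP_i^{(1)}=P_{tot}$, and both sides of (3) equal $P_{tot}$ at $t_1$. We may therefore take $t=t_1$, and (6) gives $P_i^{(3)}=P_i^{(1)}$.

(b) For $i\in\mathcal P_V$ we have $t^2|h_i|^2\ge P_i^{(1)}>\hat P_i$, so (6) gives $P_i^{(3)}=\hat P_i$. Also $P'_{tot}>0$, since $\sum_{i\in\mathcal P_V}\hat P_i<\sum_{i\in\mathcal P_V}P_i^{(1)}\le P_{tot}$. Subtracting $\sum_{i\in\mathcal P_V}\hat P_i$ from both sides of (3) leaves

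$$\sum_{i\in\mathcal P_V^c}\min\{t^2|h_i|^2,\hat P_i\}=\min\Big\{P'_{tot},\ \sum_{i\in\mathcal P_V^c}\hat P_i\Big\}.$$

This is (3) for the antennas $\mathcal P_V^c$ and the sum power $P'_{tot}$, with the same $t$. If $\mathcal P_V^c\neq\emptyset$, Proposition 1 shows that the unique solution of this smaller OP3 is $\tilde{\mathbf q}\tilde{\mathbf q}^H$, where $\tilde{\mathbf q}=[q_i(t)]_{i\in\mathcal P_V^c}$.

Problem (4) is that same OP3 restricted to matrices of the form $\mathbf q'\mathbf q'^H$. Its maximizers are therefore exactly the vectors with $\mathbf q'\mathbf q'^H=\tilde{\mathbf q}\tilde{\mathbf q}^H$, namely $\tilde{\mathbf q}$ up to a common phase. By (6), they satisfy $|q_i'|^2=P_i^{(3)}$. ∎
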